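# A Pigeonhole Proof of the Optimality of Greedy Charging in Sensor Networks with Wireless Energy Transfer

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base station can extend the lifetime of a Wireless Sensor Network (WSN) by wireless energy transfer (WET), beaming energy to one node in each period. Du, Fischione, and Xiao showed that, with unlimited energy buffers and constant consumptions and transfer efficiencies, it is optimal to always charge the node with the shortest residual lifetime. Their proof combines a two-case exchange argument with dynamic programming. This paper gives a self-contained proof consisting of one application of the pigeonhole principle and one chain of three inequalities. It allows arbitrary tie-breaking and does not need their assumption on the network load. In the same model, it shows that greedy charging maximizes the smallest residual lifetime at all times simultaneously.**

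## I. INTRODUCTION

A wireless sensor network (WSN) is useful only while its nodes have energy to measure and to report. Wireless energy transfer (WET) lets a base station refill their batteries from a distance. However, a sharp beam reaches only one node at a time, so the lifetime of the network depends on how the beam is scheduled.

Du, Fischione, and Xiao [1] studied this question for nodes with constant consumptions and transfer efficiencies. Their greedy-based charging (GBC) algorithm always serves the node that would run out first. Their main result [1, Theorem 1] is that GBC maximizes the network lifetime when the buffers are unlimited and the network load, defined in Section III, exceeds one.

In this paper, we prove that result by comparing $T+1$ greedy transfers with $T$ transfers of an arbitrary schedule. Our contributions are the following.

- For unlimited buffers, we prove the optimality of GBC for every load and every tie-breaking rule. The proof uses no exchange of transfers, no recursion on optimal schedules, no case distinction, and no auxiliary lemma.
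- For positive efficiencies and a load of at least one, we give an explicit buffer size above which GBC remains optimal. Thus, the limit of large buffers in [1] is covered as well.

Throughout, GBC runs until the network expires. The loop test printed in [1] can stop it too early when a battery is exactly empty, as explained in Remark 1.

Section II reviews earlier arguments, and Section III states the model. The proof and its consequences are in Section IV. Section V illustrates the proof on an example, and Section VI concludes.

## II. RELATED WORKS

Charging the node of shortest lifetime was proposed for mobile chargers in [2]. For the model considered here, its optimality was established in [1]. That proof takes a schedule whose first transfer is not greedy and modifies it, by a circular shift if the weakest node is charged later and by a lifetime estimate otherwise. It then concludes through a dynamic programming recursion.

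The greedy rule also has a history in scheduling. If each required charge is viewed as a unit job with a deadline, GBC becomes the earliest-deadline rule of Jackson [3] and of Liu and Layland [4]. Kuszmaul [5] gave a short analysis of this rule for the related fixed-rate cup game, where requests also have release times. It counts deadlines and reaches a contradiction in each of two cases.

The closest classical work concerns discrete resource allocation. Jacobsen [6] showed that allocating one unit at a time solves a class of min-max problems; see also [7], [8]. Adams's method of apportionment follows the same principle [9]. After the change of variable (3) below, inequality (4) is a result of this type, and we do not claim it as new. The familiar argument has two stages. First, one shows that the greedy allocation is balanced: removing a unit from any recipient would make that recipient the worst off. Second, one observes that a competing allocation either coincides with the greedy one or gives some recipient fewer units.

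We borrow from this tradition the idea of comparing the numbers of units received. Our simplification is to let the greedy rule run for one extra period. Some node then always receives more transfers than under the competing schedule, so the balance condition and the case distinction both disappear. The comparison is with [1] and with the arguments just described; we cannot exclude that this elementary device has been used elsewhere in the allocation literature.

## III. PROBLEM FORMULATION

We use the model of [1]. A base station serves nodes $v_1,\dots,v_N$ in periods $t=0,1,2,\dots$. Node $v_i$ has initial energy $E_i(0)\ge 0$ and buffer size $B_i\ge E_i(0)$, where $B_i=\infty$ is allowed. It consumes $f_i>0$ in every period, written $f_i(\lambda_i)$ in [1], and it receives $\alpha_i\ge 0$ whenever it is charged. When all $\alpha_i$ are positive, the *load* is $\rho=\sum_i f_i/\alpha_i$.

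A *schedule* is a choice of $x_i(t)\in\{0,1\}$ with $\sum_i x_i(t)\le 1$ for all $t$, where $x_i(t)=1$ means that $v_i$ is charged in period $t$. The energies obey

$$E_i(t+1)=\min\{E_i(t)+\alpha_i x_i(t),\,B_i\}-f_i. \tag{1}$$

For bookkeeping, we apply (1) at all times and let the energies become negative. Node $v_i$ can complete period $t$ exactly when $E_i(t+1)\ge0$, which is Constraint (2b) of [1]. Therefore, the problem is to find a schedule that maximizes the *lifetime*

$$\sup\{T\in\mathbb{Z}_{\ge0} : E_i(t)\ge 0 \text{ for all } i \text{ and all } 0\le t\le T\}. \tag{2}$$

## IV. SOLUTION METHOD

We first treat unlimited buffers, which is the main result. Finite buffers and tree networks then follow from it.

### A. Solution for infinite energy buffer

The ratio $E_i(t)/f_i$ is the residual lifetime of $v_i$. The algorithm of [1] is the following rule.

> **Algorithm 1 (GBC).** In each period $t=0,1,2,\dots$, charge a node that minimizes $E_i(t)/f_i$, breaking ties arbitrarily, and update the energies by (1).

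Transfers made after the network has expired do not affect (2), so in practice the algorithm stops as soon as some energy is negative.

**Theorem 1:** Suppose that $B_i=\infty$ for all $i$. Then no schedule has a longer lifetime than GBC. Moreover, at every time $T\ge0$, no schedule has a larger value of $\min_i E_i(T)/f_i$ than GBC.

*Proof:* Let $n_i(t)$ be the number of charges that $v_i$ receives before period $t$. By (1), the time at which $v_i$ would run out if it were never charged again is

$$d_i(t)\triangleq t+\frac{E_i(t)}{f_i}=\frac{E_i(0)+\alpha_i n_i(t)}{f_i}. \tag{3}$$

This is a nondecreasing function of $n_i(t)$ alone, and GBC charges a node with the smallest $d_i(t)$.

Let unprimed symbols refer to GBC and primed symbols to any schedule, and fix $T$. GBC makes $T+1$ transfers in periods $0,\dots,T$, whereas the other schedule makes at most $T$ in periods $0,\dots,T-1$. Hence, some node $v_k$ has $n_k(T+1)>n'_k(T)$. Let $t$ be the last of the periods $0,\dots,T$ in which GBC charges $v_k$, so that $n_k(t)=n_k(T+1)-1\ge n'_k(T)$. Then, for every $i$,

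$$d'_k(T)\;\le\; d_k(t)\;\le\; d_i(t)\;\le\; d_i(T),$$

because $n'_k(T)\le n_k(t)$, because GBC chose $v_k$ in period $t$, and because $n_i(t)\le n_i(T)$, respectively. Subtracting $T$ gives

$$\min_i \frac{E'_i(T)}{f_i}\;\le\;\min_i\frac{E_i(T)}{f_i}. \tag{4}$$

Thus, at every time when the other schedule has no negative energy, GBC has none either, and its lifetime is at least as long. ∎

Theorem 1 of [1] is the first assertion, under the additional hypothesis $\rho>1$.

**Remark 1:** The pseudocode in [1] runs while $\min_i E_i(t)>0$. However, Constraint (2b) and recursion (6) of [1] allow a node with exactly zero energy to be charged and to continue. With that definition of lifetime, the test must be read as $\min_i E_i(t)\ge0$, since the strict test can lose a period, as in Section V. If an empty battery is instead counted as a failure, then the printed test is the appropriate one. Inequality (4) proves optimality under this convention too, since it also carries strict positivity from any schedule to GBC.

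### B. Solution for finite energy buffer

As observed in [1], optimality persists as long as the greedy schedule causes no overflow. We include the short argument.

**Corollary 1:** Let $x_i(t)$, $E_i(t)$, and $T^*$ be the schedule, energies, and lifetime of GBC with unlimited buffers. Suppose that

$$E_i(t)+\alpha_i x_i(t)\le B_i \quad\text{for all } i \text{ and all } 0\le t<T^*. \tag{5}$$

Then GBC, with the same tie-breaking, is optimal for the buffers $B_i$.

*Proof:* The right side of (1) is nondecreasing in $E_i(t)$ and in $B_i$. Hence, for any fixed schedule, finite buffers can only lower the energies, and by Theorem 1 no schedule lasts longer than $T^*$. Under (5), the buffers truncate nothing in the first $T^*$ periods of GBC. It therefore makes the same choices and attains $T^*$. ∎

The next condition can be checked without running the algorithm.

**Corollary 2:** Suppose that $\alpha_i>0$ for all $i$ and that $\rho\ge1$. Let $R=\rho^{-1}\sum_i E_i(0)/\alpha_i$. If $B_i\ge\max\{E_i(0),\,f_iR+\alpha_i\}$ for all $i$, then GBC is optimal.

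*Proof:* Run GBC with unlimited buffers. In each period, $\sum_i E_i(t)/\alpha_i$ changes by $1-\rho\le0$. Thus, the node $v_k$ charged in period $t$ satisfies

$$\rho\,\frac{E_k(t)}{f_k}\le\sum_i\frac{f_i}{\alpha_i}\cdot\frac{E_i(t)}{f_i}\le\sum_i\frac{E_i(0)}{\alpha_i}=\rho R,$$

so $E_k(t)+\alpha_k\le B_k$. Every node starts within its buffer and gains energy only when charged. Hence, (5) holds and Corollary 1 applies. ∎

In particular, the statement of [1] also holds when its hypothesis $B_i\to\infty$ is read as "for all sufficiently large buffers".

### C. Extension to tree topology network

In a tree with fixed routing, each node forwards the data of its descendants. As noted in [1], this only changes the constants $f_i$, because the base station still charges every node directly. Theorem 1 and its corollaries apply to such networks under the same hypotheses.

## V. NUMERICAL RESULTS

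We illustrate the proof on two nodes with unlimited buffers. Let $(f_1,f_2)=(0.2,0.4)$, $\alpha_1=\alpha_2=0.4$, and $(E_1(0),E_2(0))=(0.3,0.8)$. Then $\rho=1.5$, $d_1=1.5+2n_1$, and $d_2=2+n_2$. GBC proceeds as follows.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $d_1(t)$ | 1.5 | 3.5 | 3.5 | 3.5 | 5.5 | 5.5 | 5.5 |
| $d_2(t)$ | 2 | 2 | 3 | 4 | 4 | 5 | 6 |
| Node chosen | $v_1$ | $v_2$ | $v_2$ | $v_1$ | $v_2$ | $v_2$ | $v_1$ |

The condition $E_i(t)\ge0$ is equivalent to $d_i(t)\ge t$. It first fails at $t=6$, so the lifetime is 5.

The seven greedy choices comprise three of $v_1$ and four of $v_2$. In six periods, any schedule therefore charges $v_1$ at most twice or $v_2$ at most three times. This gives $d'_1(6)\le5.5$ or $d'_2(6)\le5$, so no schedule reaches lifetime 6.

Notice also that $E_2(4)=0$. The strict loop test discussed in Remark 1 would stop at this point, with lifetime 4.

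## VI. CONCLUSIONS AND FUTURE WORKS

We gave a direct proof that greedy charging maximizes the lifetime of a WSN with unlimited buffers and constant consumptions and efficiencies. Over $T+1$ periods, the greedy rule charges some node more often than a competing schedule does over $T$ periods, and this node bounds the performance of that schedule.

The proof relies on the fact that a node's energy at a given time depends on how many charges it has received, and not on when they arrived. This fails when buffers overflow or channels vary over time, and those settings require further ideas.
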